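# Finite-Precision Samplers for Filtered Binary Signals: Sharp Asymptotic Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—A binary signal of length $N$ passes through a fixed, known finite impulse response filter and is compressed by a sampler with entries in $\{0,\ldots,q-1\}$, where $\log q=o(N)$. We determine, up to a factor $1+o(1)$, how many measurements exact recovery takes. The answer is $N/\log_2K$, where $K$ counts the integer combinations of the taps, with coefficients up to $q\sqrt N$, that can be told apart at the noise level $\sigma$. This holds for Gaussian noise with $\sigma\le qN^{1/2-\gamma}$, $\gamma>0$ fixed, and for worst-case noise with $\sigma=o(q)$. A randomized design and its decoder attain the bound with a number of real arithmetic operations polynomial in $N$ and $q$. Without noise, a $0/1$ sampler needs $(2+o(1))N/(r\log_2N)$ measurements, where $r$ is the dimension of the span of the taps over the rationals. Thus almost every filter of length $L$ divides the noiseless sample complexity by $L$. The construction also gives the leading constant for non-adaptive coin weighing with adversarial noise $N^\alpha$ and error tolerance $N^\kappa$, $0<2\alpha<\kappa<1$, closing a gap of a factor of four.**

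***Index Terms*—Binary signals, coin weighing, compressed sensing, Diophantine approximation, dynamic range, measurement matrix design.**

## I. Introduction

A binary signal can be identified from very few linear measurements if the measurement weights are precise enough. Sarangi and Pal [1] showed that this can be done efficiently when the signal is seen only through a known finite impulse response (FIR) filter. They fit the sampler to the filter by linear programming, and a sequential decoder then recovers all $N$ bits from any number $M\ge1$ of noiseless measurements.

The price, as they remark, is dynamic range. Their condition [1, Eq. (3)] requires each row of the sampler–filter product to contain $N/M$ distinct positive entries, spanning a ratio of at least $2^{N/M-2}$. With a $q$-level sampler and $L$ taps, that product takes at most $q^L$ values. Their design therefore gives only a bounded compression ratio for a mask or a bank of switches. The same is true of uniform downsampling, whose ratio cannot exceed $L$ [2], [3]. This letter asks: *how many measurements does a $q$-level sampler need, and does the filter raise or lower that number?*

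Without a filter and with $q=2$, this is the coin weighing problem. Its noiseless answer is $(2+o(1))N/\log_2N$, by the lower bound of Erdős and Rényi [4] and the constructions of Lindström [5] and Cantor and Mills [6]. Less is known in noise. For adversarial noise of size $N^\alpha$ and approximate recovery, Li and Wang [7] placed the coefficient of $N/\log_2N$ between $2/(1-2\alpha)$ and $8/(1-2\alpha)$, and gave an efficient design with a larger constant. For Gaussian noise and sublinear sparsity, the order of growth is determined in [8].

It is also known that one real number can carry several integers on rationally independent coefficients. This idea underlies signature codes over specially chosen alphabets [9, Thm. 15] and real interference alignment [10]. In our problem the designer cannot assign separate weights to these coefficients, because all taps act on shifts of one signal through one sampler row. We are not aware of an earlier sharp result in this setting.

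**Our contributions:** For a fixed filter, $\log q=o(N)$, and the noise ranges (G) and (B) below, we prove that the sample complexity is $(1+o(1))N/\log_2K$, with $K$ defined in (2). The lower bound adapts the counting argument of [4]. The main work is the matching design, which has two new parts:

1. A well-conditioned linear map lets a $q$-level sampler emulate much larger weights with a vanishing fraction of extra rows (Theorem 2).
2. Weights built on arithmetic in $\mathbb Q(2^{1/L})$ let each emulated measurement carry nearly $\log_2K$ bits, for every fixed filter (Lemma 3).

Section III evaluates $K$ and shows that the lower bound of [7] is tight for $2\alpha<\kappa$.

**Notations:** Logarithms are to base 2. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf e_a$ is a standard basis vector, and $\langle A\rangle:=\mathbb Z\cap[-A,A]$. A sequence is *ternary* if its entries lie in $\{-1,0,1\}$. Signals are indexed from 0 and extended by zeros to $\mathbb Z$. Implied constants may depend on the filter and on other fixed parameters.

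## II. Compression With Finite-Precision Samplers and Efficient Recovery

Fix a nonzero filter $\boldsymbol h=[h_0,\ldots,h_{L-1}]^T\in\mathbb R^L$, and let $\mathbf H\in\mathbb R^{P\times N}$, $P=N+L-1$, be its convolution matrix. For $\boldsymbol x\in\{0,1\}^N$ we observe

$$\boldsymbol z=\mathbf{\Phi H}\boldsymbol x+\mathbf n,\qquad \mathbf\Phi\in\mathcal Q^{M\times P},\quad\mathcal Q:=\{0,\ldots,q-1\}.\tag{1}$$

Both $q\ge2$ and the noise level $\sigma\ge0$ may depend on $N$, and we assume $\log q=o(N)$ throughout. We consider two noise models.

- **(G)** $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with $\sigma\le qN^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2]$. Recovery means that $\max_{\boldsymbol x}\mathbb P(\hat{\boldsymbol x}\ne\boldsymbol x)\to0$.
- **(B)** $\|\mathbf n\|_\infty\le\sigma$, with $\sigma=o(q)$. Recovery means that $\hat{\boldsymbol x}=\boldsymbol x$ for every $\boldsymbol x$ and every such $\mathbf n$. Here we put $\gamma=1/2$.

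For $Q\ge1$, let $\mathcal K(Q,\sigma)$ be the largest number of elements of $\{\boldsymbol h^T\mathbf t:\mathbf t\in\mathbb Z^L\cap[0,Q]^L\}$ that are pairwise more than $\sigma$ apart. Define

$$K:=\mathcal K(q\sqrt N,\sigma),\qquad \rho:=\frac{q\sqrt N}{1+\sigma}.\tag{2}$$

The following elementary facts are proved in the Appendix.

*Lemma 1:* Let $Q,\omega\ge1$ and $\sigma\ge0$.

(a) $\mathcal K(\omega Q,\sigma)\le(2\omega)^L\mathcal K(Q,\sigma)$ and $\mathcal K(Q,\sigma)\le2\omega\,\mathcal K(Q,\omega\sigma)$.

(b) At most $(4Q)^L/\mathcal K(Q,2\sigma)$ vectors $\mathbf t\in\langle Q\rangle^L$ satisfy $|\boldsymbol h^T\mathbf t|\le\sigma$.

(c) If $Q\ge1+\sigma$, then $\mathcal K(Q,\sigma)$ is $\Omega(Q/(1+\sigma))$ and $O((Q/(1+\sigma))^L)$.

In both models we therefore have, for large $N$,

$$\rho\ge N^\gamma/2,\qquad K=\Omega(\rho),\qquad K=O(\rho^L),\qquad\log K=o(N).\tag{3}$$

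We begin with the lower bound.

*Theorem 1:* Under (G) or (B), recovery by any sampler and any decoder requires $M\ge(1-o(1))N/\log K$.

*Proof:* We may assume $M\le N$. The $a$th noiseless measurement is $\boldsymbol h^T\mathbf t_a$, where $t_{a,j}=\sum_i\Phi_{a,i+j}x_i\in\mathbb Z$. Take $\boldsymbol x$ uniformly at random. By Hoeffding's inequality, $t_{a,j}$ is farther than $q\sqrt{N\ln N}$ from its mean with probability at most $2N^{-2}$. Hence the set $\mathcal X$ of signals with no such deviation has probability $1-o(1)$.

Let $\mathcal S_a$ be the set of values of $\boldsymbol h^T\mathbf t_a$ on $\mathcal X$. By Lemma 1(a), covering $\mathcal S_a$ greedily from the left uses at most $K':=(4\sqrt{\ln N})^LK$ closed intervals of length $\sigma$.

Suppose $\sigma>0$. Give the noise independent entries with density $\psi$, Gaussian under (G) and uniform on $[-\sigma,\sigma]$ under (B). Then

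$$\int\max_{w\in\mathcal S_a}\psi(z-w)\,dz\le K'(1+\sigma\psi(0))\le2K'.$$

The decision regions of different signals are disjoint, so

$$\mathbb P(\hat{\boldsymbol x}=\boldsymbol x)\le o(1)+2^{-N}\int\prod_{a}\max_{w\in\mathcal S_a}\psi(z_a-w)\,d\boldsymbol z\le o(1)+2^{-N}(2K')^M.$$

For $\sigma=0$ the last bound follows by counting outputs. Recovery thus forces $M\log(2K')\ge N-1$, and $\log(2K')=(1+o(1))\log K$ by (3). ∎

### A. Stable Emulation of Large Weights

The constructions in [5], [6] create large weights by combining binary rows. In noise we need such combinations to have small norm as well. We use mutually unbiased Hadamard matrices and tensor products, two devices borrowed from the construction of almost Euclidean subspaces [11], [12].

*Theorem 2:* There is an absolute constant $C$ with the following property. Let $m$ be large and put $\Gamma:=2^{C\sqrt{\log m}\,\log\log m}=m^{o(1)}$. There is a matrix $\mathbf U\in\mathbb R^{m\times M_1}$ with

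$$m\le M_1\le(1+C/\sqrt{\log m})\,m,\qquad\|\mathbf U\|\le\Gamma,$$

such that, for all $q\ge2$, every $m$-row matrix $\mathbf W$ with entries in $\langle q\sqrt m/\Gamma\rangle$ and at most one nonzero entry per column factors as $\mathbf W=\mathbf{U\Phi}_1$, where $\mathbf\Phi_1$ has entries in $\mathcal Q$. Both factors can be computed in deterministic polynomial time.

*Proof:* Say that $\mathbf V$ *reduces* a set $\mathcal A$ to a set $\mathcal B$ if, for each row index $a$ and each $w\in\mathcal A$, some $\mathbf f$ with entries in $\mathcal B$ satisfies $\mathbf{Vf}=w\mathbf e_a$. Working column by column, it suffices to reduce $\langle q\sqrt m/\Gamma\rangle$ to $\mathcal Q$.

*Composition.* If $\mathbf V_1$ reduces $\mathcal A$ to $\mathcal B$ and $\mathbf V_2$ reduces $\mathcal B$ to $\mathcal C$, then $\mathbf V_1\otimes\mathbf V_2$ reduces $\mathcal A$ to $\mathcal C$. Indeed, if $\mathbf V_1\mathbf f=w\mathbf e_a$ and $\mathbf V_2\mathbf f^{(i)}=f_i\mathbf e_{a'}$, then $\mathbf V_1\otimes\mathbf V_2$ maps $\sum_i\mathbf e_i\otimes\mathbf f^{(i)}$ to $w\,\mathbf e_a\otimes\mathbf e_{a'}$.

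Put $\mu=\log m$, $g=\lceil\mu\rceil$, $b=\lceil\sqrt\mu\rceil$ and $s=2^b$. For large $m$ we have $g\le s$.

*Halving.* The matrix $\mathbf D=[\mathbf I_g,-\mathbf 1]$ maps $w\mathbf e_a-t\mathbf 1$ to $w\mathbf e_a$ for every $t$. Taking $t=\lfloor w/2\rfloor$ shows that it reduces $\langle2A\rangle$ to $\langle A\rangle$ for all integers $A\ge1$. Taking $t=\min(w,0)$ shows that it reduces $\langle q-1\rangle$ to $\mathcal Q$.

*Spreading.* Define a $gs^2\times s^2$ matrix $\mathbf B$ with entries

$$(-1)^{\mathrm{Tr}(a_0u_1u_2+a_1u_1+a_2u_2)}.$$

Columns are indexed by $(u_1,u_2)\in\mathbb F_s^2$. Rows are indexed by $a=(a_0,a_1,a_2)\in\mathbb F_s^3$, with $a_0$ restricted to $g$ fixed values. Rows sharing $a_0$ form a Hadamard matrix, so $\mathbf B^T\mathbf B=gs^2\mathbf I$. Rows with different $a_0$ have inner product $\pm s$, because the sum over $u_1$ vanishes for all but one $u_2$.

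Let $\mathbf S=[\mathbf I,\mathbf B/s]$. We claim that $\mathbf S$ reduces $\langle sA\rangle$ to $\langle A\rangle$ for all integers $A\ge s^2$. Given $w$, round $w/s^2$ toward zero to an integer $w'$. Write $\mathbf b_a^T$ for row $a$ of $\mathbf B$, and set

$$\mathbf f=\begin{bmatrix}w\mathbf e_a-w'\mathbf{Bb}_a\\ sw'\mathbf b_a\end{bmatrix}.$$

Then $\mathbf f$ is integral and $\mathbf{Sf}=w\mathbf e_a$. Its entry $a$ is $w-s^2w'$, of modulus less than $s^2\le A$. Every other entry has modulus at most $s|w'|\le|w|/s\le A$.

*Assembly.* By composition, $\mathbf U_0=\mathbf S^{\otimes k}\otimes\mathbf D^{\otimes(2b+1)}$ reduces $\langle(q-1)s^{k+2}\rangle$ to $\mathcal Q$. With $\nu=k+2b+1$, it has $m_0=g^\nu s^{2k}$ rows and $(1+1/g)^\nu m_0$ columns. Its norm is $(g+1)^{\nu/2}$, since $\|\mathbf S\|^2=\|\mathbf D\|^2=g+1$.

Choose the largest $k\ge0$ with $m_0\le m/\mu$. Then $k\le\mu/(2b)$, so $\nu=O(\sqrt\mu)$. Maximality gives $m_0gs^2>m/\mu$, and hence

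$$(q-1)s^{k+2}\ge\frac q2\sqrt{\frac m{\mu g^{\nu+1}}}=q\sqrt m\,2^{-O(\sqrt\mu\log\mu)}.$$

Let $\mathbf U$ consist of the first $m$ rows of the block diagonal matrix with $\lceil m/m_0\rceil$ copies of $\mathbf U_0$. It has the same reduction property, norm $2^{O(\sqrt\mu\log\mu)}$, and at most $(m+m_0)(1+1/g)^\nu=(1+O(\mu^{-1/2}))m$ columns. ∎

The weight range is optimal up to a factor $m^{o(1)}$, since $\|\mathbf{Uf}\|\le\Gamma q\sqrt{M_1}$ for all $\mathbf f\in\mathcal Q^{M_1}$.

### B. Sampler Design Via Folding

A union bound for independent random weights on $n$ bits must handle $3^n$ differences, which loses a constant factor. We first apply a linear map that leaves only slightly more than $2^n$ of them.

Fix an integer $\lambda\ge4L$ and put $\ell=\lambda L$. *Chunk* $k$ consists of positions $k\ell,\ldots,k\ell+\ell-1$. For a sequence $\boldsymbol v$ on $\mathbb Z$, define the $L\times L$ matrix

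$$[\mathbf R_k(\boldsymbol v)]_{i,j}=\sum_{p=0}^{\lambda-1}2^pv_{k\ell+pL+i-j},\qquad0\le i,j<L.$$

The *fold* of $\boldsymbol y=\mathbf H\boldsymbol x$ on chunk $k$ is the vector

$$\mathbf u_k:=\mathbf R_k(\boldsymbol x)\boldsymbol h,\qquad[\mathbf u_k]_i=\sum_{p=0}^{\lambda-1}2^py_{k\ell+pL+i}.\tag{4}$$

Its entries lie in the finite set $\mathcal U=\{\boldsymbol h^T\mathbf t:\mathbf t\in\{0,\ldots,2^\lambda-1\}^L\}$. Let $\eta>0$ be the smallest gap in $\mathcal U$ and $\Delta$ its diameter. Neither depends on $N$. The next lemma is proved in the Appendix.

*Lemma 2:* Let $\boldsymbol v$ range over ternary sequences.

(a) $\mathbf R_k(\boldsymbol v)$ takes at most $18^L2^\ell$ values.

(b) For each nonzero $\boldsymbol\xi\in\mathbb Q^L$, at most $9^L$ of these values annihilate $\boldsymbol\xi$.

(c) If $\boldsymbol v$ vanishes before chunk $k$ but not on chunk $k$, then the matrix obtained by stacking $\mathbf R_k(\boldsymbol v)$ and $\mathbf R_{k+1}(\boldsymbol v)$ has rank $L$.

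Group the chunks into $m$ *blocks* of $J$ chunks each. With $\Gamma$ from Theorem 2, set

$$J=\left\lfloor\frac{\log K}{(\lambda+5)L}\right\rfloor,\quad m=\left\lceil\frac P{J\ell}\right\rceil,\quad A=\left\lfloor\frac{q\sqrt m}{2^\lambda\Gamma}\right\rfloor,\quad\sigma'=\sigma\Gamma\log K.$$

By (3), $m\to\infty$, $\Gamma=K^{o(1)}$, and

$$m=\Big(1+\frac5\lambda+o(1)\Big)\frac N{\log K},\qquad A\ge q\sqrt N\,K^{-o(1)}.\tag{5}$$

Let $\mathbf R(\boldsymbol v)\in\mathbb Z^{JL\times L}$ be the stack of $\mathbf R_0(\boldsymbol v),\ldots,\mathbf R_{J-1}(\boldsymbol v)$. We show that one noisy inner product determines all folds of a block.

*Lemma 3:* Let $\mathbf c$ be uniform on $\{1,\ldots,A\}^{JL}$. With probability $1-o(1)$, every ternary $\boldsymbol v$ satisfies

$$\mathbf R(\boldsymbol v)\boldsymbol h\ne\mathbf 0\ \Longrightarrow\ |\mathbf c^T\mathbf R(\boldsymbol v)\boldsymbol h|>2\sigma'.\tag{6}$$

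*Proof:* We take a union bound over the distinct matrices $\mathbf R=\mathbf R(\boldsymbol v)$. Their entries lie in $\langle2^\lambda\rangle$.

Suppose first that $\mathbf R$ has rank $L$. Choose $L$ independent rows and condition on the remaining coordinates of $\mathbf c$. This shows that $\mathbf R^T\mathbf c$ takes each value with probability at most $A^{-L}$. It always lies in $\langle Q\rangle^L$, where $Q=JL2^\lambda A$. By Lemma 1(b), the probability that (6) fails for $\mathbf R$ is at most

$$\frac{(4Q/A)^L}{\mathcal K(Q,4\sigma')}\le K^{-1+o(1)},$$

where the inequality uses (5) and both parts of Lemma 1(a). By Lemma 2(a), the number of matrices is at most

$$(18^L2^\ell)^J=(9/16)^{LJ}\,2^{(\lambda+5)LJ}\le K^{1-\Omega(1)}.$$

These matrices thus contribute $o(1)$ in total.

Now suppose that $\mathbf R$ has rank less than $L$. Its rows come from a finite set independent of $N$, so its kernel is one of $O(1)$ nonzero rational subspaces. Pick a nonzero rational vector in each and apply Lemma 2(b) to every chunk. There are $O(9^{LJ})=O(K^{4/(\lambda+5)})$ such matrices.

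The entries of $\mathbf R\boldsymbol h$ lie in $\mathcal U-\mathcal U$. If $\mathbf R\boldsymbol h\ne\mathbf 0$, one of them has modulus at least $\eta$. Conditioning on the other coordinates of $\mathbf c$ bounds the failure probability by

$$\frac{1+4\sigma'/\eta}A\le\frac{K^{o(1)}}\rho\le K^{-1/L+o(1)}.$$

Since $4/(\lambda+5)<1/L$, these matrices also contribute $o(1)$. ∎

Let $\mathbf u\in\mathcal U^d$, $d=mJL$, list all folds, and let $\mathbf u^{(a)}$ be its part in block $a$. As in [7], the sampler has a main part and a smaller part that handles sparse residual errors. Columns beyond the first $P$ are dropped, since $\boldsymbol y$ vanishes there.

*Main rows.* By (4), there is a matrix $\mathbf W$ with $[\mathbf W\boldsymbol y]_a=\mathbf c^T\mathbf u^{(a)}$. It has one nonzero entry per column, an integer of size at most $2^\lambda A\le q\sqrt m/\Gamma$. Take $\mathbf\Phi_1$ from Theorem 2. The measurements $\boldsymbol z_1=\mathbf\Phi_1\boldsymbol y+\mathbf n_1$ satisfy

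$$[\mathbf U\boldsymbol z_1]_a=\mathbf c^T\mathbf u^{(a)}+[\mathbf{Un}_1]_a.\tag{7}$$

*Check rows.* Put $m'=\lceil m/\lambda^2\rceil$, $T=\lfloor m/\log K\rfloor$ and $\varepsilon=\eta/(8\Delta)$. Let $\mathbf G$ be an $m'\times d$ matrix with independent uniform entries $\pm1/\sqrt{m'}$. We need the restricted isometry property

$$\big|\,\|\mathbf{Gf}\|^2-\|\mathbf f\|^2\big|\le\varepsilon\|\mathbf f\|^2\quad\text{for all $2T$-sparse }\mathbf f.\tag{8}$$

This is vacuous if $T=0$. For $T\ge1$, it holds with probability at least $1-2e^{-c_\varepsilon m'}$ whenever $m'\ge C_\varepsilon T\log(ed/T)$, where $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$ [13]. In that case $d/T\le2\log^2K$, so $T\log(ed/T)=o(m')$. Thus (8) holds with probability $1-o(1)$.

Write $\sqrt{m'}\,\mathbf G=\mathbf G^+-\mathbf G^-$ with $0/1$ matrices $\mathbf G^\pm$. By (4), $\mathbf u=\sum_{p<\lambda}2^p\boldsymbol y^{(p)}$ for subvectors $\boldsymbol y^{(p)}$ of $\boldsymbol y$. We measure every $(q-1)\mathbf G^\pm\boldsymbol y^{(p)}$, which takes $2\lambda m'$ rows with entries in $\mathcal Q$. From the outcomes $\boldsymbol z_p^\pm$ we form

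$$\boldsymbol z':=\frac{\sum_p2^p(\boldsymbol z_p^+-\boldsymbol z_p^-)}{(q-1)\sqrt{m'}}=\mathbf{Gu}+\mathbf n'.\tag{9}$$

If $\|\mathbf n\|_\infty\le\sigma$, then $\|\mathbf n'\|=O(\sigma/q)$. Under (G), the entries of $\mathbf n'$ are independent centered Gaussians with variance $O(\sigma^2/(q^2m'))$.

The total number of rows is

$$M=M_1+2\lambda m'=(1+o(1))\Big(1+\frac2\lambda\Big)\Big(1+\frac5\lambda\Big)\frac N{\log K}.\tag{10}$$

### C. Block-Wise Decoding and Performance Guarantees

The decoder estimates the folds block by block, repairs the few wrong entries, and then reads the bits in order. Its second step is a finite-alphabet form of iterative hard thresholding [14].

---

**Algorithm 1:** Fold Decoding.

**Input:** Measurements $\boldsymbol z$, filter $\boldsymbol h$, design $(\mathbf U,\mathbf c,\mathbf G)$.

1. For each block $a$, let $\hat{\mathbf u}^{(a)}$ be a vector $\mathbf R(\boldsymbol x')\boldsymbol h$, with $\boldsymbol x'$ binary, whose inner product with $\mathbf c$ is nearest to $[\mathbf U\boldsymbol z_1]_a$.
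2. Repeat $\lceil\log m\rceil+1$ times: compute $\hat{\mathbf u}+\mathbf G^T(\boldsymbol z'-\mathbf G\hat{\mathbf u})$, round each entry to a nearest point of $\mathcal U$, and call the result $\hat{\mathbf u}$.
3. Set $\hat{\mathbf u}_{mJ}=\mathbf 0$. For $k=0,\ldots,mJ-1$, find bits for chunks $k$ and $k+1$ which, with the bits already fixed, produce the folds $\hat{\mathbf u}_k$ and $\hat{\mathbf u}_{k+1}$. Fix the bits of chunk $k$. Report failure if no such bits exist.

**Output:** The first $N$ bits, $\hat{\boldsymbol x}$.

---

*Theorem 3:* Assume (G) or (B), and fix $\delta>0$. For a sufficiently large constant $\lambda$ and all large $N$, the sampler of Section II-B has $M\le(1+\delta)N/\log K$ rows. It satisfies (6) and (8) with probability $1-o(1)$, and whenever it does, Algorithm 1 achieves recovery. Design and decoding take $(qN)^{O(L)}$ real arithmetic operations and comparisons.

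*Proof:* The row count follows from (10), and the probability statement was proved above. Assume (6) and (8). For large $N$ we have $M\le2m$. Hence $\|\mathbf n\|^2\le8\sigma^2m$ always holds under (B), and holds with probability $1-o(1)$ under (G).

*Step 1.* If $|[\mathbf{Un}_1]_a|\le\sigma'$, then (7) gives $|\mathbf c^T(\hat{\mathbf u}^{(a)}-\mathbf u^{(a)})|\le2\sigma'$. The difference has the form $\mathbf R(\boldsymbol v)\boldsymbol h$ with $\boldsymbol v$ ternary, so it vanishes by (6). Since $\|\mathbf{Un}_1\|^2\le8\Gamma^2\sigma^2m$, at most $8m/\log^2K$ blocks are wrong. Each has $JL\le(\log K)/9$ entries. Thus at most $T$ entries of $\hat{\mathbf u}$ are wrong.

*Step 2.* Suppose that $\mathbf f=\mathbf u-\hat{\mathbf u}$ has $E\le T$ nonzero entries. The vector being rounded is

$$\mathbf u+(\mathbf G^T\mathbf G-\mathbf I)\mathbf f+\mathbf G^T\mathbf n'.$$

By (8), the restriction of the middle term to any set of at most $T$ indices has norm at most $\varepsilon\|\mathbf f\|\le\eta\sqrt E/8$. So at most $E/2$ of its entries have modulus at least $\eta/4$. This is clear for $E=0$. For $E\ge1$, a set of $\lceil E/2\rceil$ such entries would have norm greater than $\eta\sqrt E/8$.

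Let $E_0$ be the number of entries of $\mathbf G^T\mathbf n'$ with modulus at least $\eta/4$. An entry is rounded correctly when both perturbations are smaller than $\eta/4$. One iteration therefore leaves at most $E/2+E_0$ errors. By induction,

$$E_0\le T/2\ \Longrightarrow\ \text{Step 2 ends with at most $2E_0$ wrong entries}.\tag{11}$$

The columns of $\mathbf G$ are unit vectors. Under (B), $\|\mathbf n'\|=o(1)$, so $E_0=0$. Under (G), each of the $d=O(N)$ entries of $\mathbf G^T\mathbf n'$ is a centered Gaussian with variance

$$O\Big(\frac{\sigma^2}{q^2m'}\Big)=O\Big(\frac{\log K}{\rho^2}\Big)=O(N^{-\gamma}),$$

by (3) and (5). Hence $E_0=0$ with probability $1-o(1)$. The events used do not depend on $\boldsymbol x$, and on them $\hat{\mathbf u}=\mathbf u$.

*Step 3.* Suppose that all bits before chunk $k$ are correct. The true bits are then a solution. If another solution differed on chunk $k$, Lemma 2(c) would give a matrix of rank $L$ annihilating $\boldsymbol h\ne\mathbf 0$, which is impossible. By induction, $\hat{\boldsymbol x}=\boldsymbol x$.

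*Cost.* Sorting at most $(q\sqrt N+1)^L$ numbers and selecting greedily computes $K$. Step 1 examines $2^{J\ell+L-1}\le2^LK$ binary windows per block, and Step 3 examines $2^{2\ell}=O(1)$ assignments per chunk. The remaining matrix computations are polynomial in $N$. ∎

Theorems 1 and 3 together show that the sample complexity is

$$M^\star=(1+o(1))\frac N{\log\mathcal K(q\sqrt N,\sigma)}.\tag{12}$$

### D. Remarks on the Design and Its Scope

No decay or spectral condition is placed on the filter. The distribution of the sampler depends on $\boldsymbol h$ only through $L$ and $K$.

The case $q=2$ also covers $\pm1$ samplers. The decoder uses only differences of check rows, and $\mathbf U\mathbf 1=\mathbf 0$, so adding a constant to all entries of $\mathbf\Phi$ changes nothing. The proof of Theorem 1 needs only integer entries of modulus at most $q$.

The results are asymptotic and assume that the taps are known exactly. The length $N$ at which they take effect depends on $\boldsymbol h$ and $\delta$, and we make no claim for short signals. The cost is polynomial in $q$ rather than $\log q$, so it is polynomial in $N$ when the weights have $O(\log N)$ bits.

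## III. Consequences

Let $r$ be the dimension over $\mathbb Q$ of the span of $h_0,\ldots,h_{L-1}$.

*Corollary 1:* If $\sigma=0$, then for every fixed nonzero filter,

$$M^\star=(1+o(1))\frac N{r\log(q\sqrt N)}.$$

*Proof:* Using $r$ rationally independent taps gives $\mathcal K(Q,0)\ge Q^r$. All taps are integer combinations of $r$ fixed real numbers, so $\mathcal K(Q,0)=O(Q^r)$. Apply (12). ∎

To first order, a filter thus never increases the noiseless sample complexity, and almost every filter divides it by $L$. The next result shows how much of this gain survives in noise.

*Corollary 2:* Assume (G) or (B), with $\sigma>0$. For almost every $\boldsymbol h\in\mathbb R^L$, and for every nonzero $\boldsymbol h$ with algebraic taps,

$$M^\star=(1+o(1))\frac N{\min\{r\log(q\sqrt N),\ \log(q\sqrt N/\sigma)\}}.$$

*Proof:* Put $Q=q\sqrt N$, and note that $Q/\sigma\to\infty$. We have $K=O(Q^r)$ and $K\le1+\|\boldsymbol h\|_1Q/\sigma$.

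For the lower bound on $K$, let $\boldsymbol\theta\in\mathbb R^r$ list $r$ rationally independent taps. For each $\epsilon>0$ there is $c>0$ such that

$$|\boldsymbol\theta^T\mathbf t|\ge c\,\|\mathbf t\|_\infty^{-(r-1)-\epsilon}\qquad\text{for all }\mathbf t\in\mathbb Z^r\setminus\{\mathbf 0\}.$$

For algebraic taps this is Schmidt's theorem [15]. For almost every $\boldsymbol h$, where $r=L$, it follows from the Borel–Cantelli lemma: in a bounded region, the filters violating it for a given $\mathbf t$ with $c=1$ have measure $O(\|\mathbf t\|_\infty^{-L-\epsilon})$.

Let $Q'=\min\{Q,(cQ/(4\sigma))^{1/(r+\epsilon)}\}$. The numbers $\lfloor Q/Q'\rfloor\boldsymbol\theta^T\mathbf t$, for $\mathbf t\in\mathbb Z^r\cap[0,Q']^r$, are at least $cQ/(2Q'^{\,r+\epsilon})\ge2\sigma$ apart. Hence $K\ge Q'^{\,r}$. Let $\epsilon\to0$ and apply (12). ∎

Table I lists some values. Its last row applies almost surely to the random filters used in the simulations of [1].

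**Table I.** Limit of $M^\star\log N/N$ for $q=2$ under (G).

| Filter | $r$ | $\sigma=N^{1/4}$ | $\sigma=1$ | $\sigma=N^{-1/2}$ | $\sigma=N^{-1}$ | $\sigma=0$ |
|---|---|---|---|---|---|---|
| $[1,2,1]$ | 1 | 4 | 2 | 2 | 2 | 2 |
| $[1,\sqrt2,1]$ | 2 | 4 | 2 | 1 | 1 | 1 |
| almost every, $L=5$ | 5 | 4 | 2 | 1 | 2/3 | 2/5 |

Finally, consider coin weighing with adversarial noise too large for exact recovery. Following [7], let $M_{\alpha,\kappa}(N)$ be the least number of rows of a $0/1$ matrix $\mathbf\Phi$ such that $\|\mathbf\Phi(\boldsymbol x-\boldsymbol x')\|_\infty>2N^\alpha$ whenever $\boldsymbol x,\boldsymbol x'\in\{0,1\}^N$ differ in more than $N^\kappa$ positions.

*Corollary 3:* For fixed $0<2\alpha<\kappa<1$,

$$M_{\alpha,\kappa}(N)=\Big(\frac2{1-2\alpha}+o(1)\Big)\frac N{\log N}.$$

For each $\delta>0$, a design with at most $1+\delta$ times this many rows has a polynomial-time decoder that makes $O(N^{2\alpha})$ bit errors whenever $\|\mathbf n\|_\infty\le N^\alpha$.

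*Proof:* The lower bound is [7, Lemma 2.2]. For the upper bound, take $\boldsymbol h=[1]$, $q=2$ and $\sigma=N^\alpha$. Section II-B uses only (3), which holds with $\gamma=1/2-\alpha$. Here $K=\Theta(N^{1/2-\alpha})$, so (10) gives the row count, and $T=\Theta(N/\log^2N)$.

The analysis of Step 1 and the implication (11) hold for all $\|\mathbf n\|_\infty\le\sigma$. By (8), the restriction of $\mathbf G^T\mathbf n'$ to at most $T$ indices has norm at most $\sqrt2\|\mathbf n'\|=O(\sigma)$. Thus $\min\{E_0,T\}=O(\sigma^2)=o(T)$, and so $E_0=O(\sigma^2)$.

For this filter, Step 3 simply reads the binary digits of each fold. By (11), it makes at most $2\lambda E_0=O(N^{2\alpha})$ bit errors. If $\|\mathbf\Phi(\boldsymbol x-\boldsymbol x')\|_\infty\le2\sigma$, the midpoint of $\mathbf\Phi\boldsymbol x$ and $\mathbf\Phi\boldsymbol x'$ is a possible observation for both signals. They therefore differ in $O(N^{2\alpha})=o(N^\kappa)$ positions. ∎

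## IV. Conclusion

For a fixed FIR filter, $\log q=o(N)$, and the noise ranges (G) and (B), each measurement of a well-designed $q$-level sampler is asymptotically worth $\log\mathcal K(q\sqrt N,\sigma)$ bits, and no design does better. The filter enters only through the integer combinations of its taps. Open questions include filters whose length grows with $N$, a fully deterministic design, and decoding in time polynomial in $N$ and $\log q$.

## Appendix

### Proof of Lemma 1

(a) The integer points of $[0,\omega Q]^L$ are covered by $\lceil\omega\rceil^L$ integer translates of $[0,Q]^L$. This gives the first inequality. For the second, sort a set whose gaps exceed $\sigma$ and keep every $\lceil\omega\rceil$th point, starting with the first.

(b) Let $\mathcal B$ be the set being counted. Choose $\mathcal K(Q,2\sigma)$ integer vectors in $[0,Q]^L$ whose inner products with $\boldsymbol h$ are more than $2\sigma$ apart. The translates of $\mathcal B$ by these vectors are disjoint. They lie in $[-Q,2Q]^L$, which has at most $(4Q)^L$ integer points.

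(c) For the lower bound, take $h_j\ne0$ and use the multiples of $(\lfloor\sigma/|h_j|\rfloor+1)\mathbf e_j$. For the upper bound, use $\mathcal K(Q,\sigma)\le(Q+1)^L$ if $\sigma\le1$, and $\mathcal K(Q,\sigma)\le1+\|\boldsymbol h\|_1Q/\sigma$ otherwise. ∎

### Proof of Lemma 2

Let $\tau=2^{1/L}$. By Eisenstein's criterion, $1,\tau,\ldots,\tau^{L-1}$ is a basis of $\mathbb Q(\tau)$. In this basis, column $j$ of $\mathbf R_k(\boldsymbol v)$ is the coordinate vector of

$$\zeta_{k,j}=\sum_{i=0}^{\ell-1}v_{k\ell+i-j}\,\tau^i.$$

These numbers satisfy

$$\zeta_{k,j+1}=\tau\zeta_{k,j}+v_{k\ell-j-1}-\tau^\ell v_{k\ell+\ell-j-1}.$$

Hence $\zeta_{k,j}=\tau^j\zeta_{k,0}+\beta_j$, where the tuple $(\beta_j)_{j<L}$ is determined by $2(L-1)$ entries of $\boldsymbol v$. This tuple takes at most $9^L$ values.

(a) Each of the $L$ coordinates of $\zeta_{k,0}$ takes fewer than $2^{\lambda+1}$ values. The number of matrices is thus at most $9^L2^{(\lambda+1)L}=18^L2^\ell$.

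(b) The equation $\mathbf R_k(\boldsymbol v)\boldsymbol\xi=\mathbf 0$ reads

$$\Big(\sum_j\xi_j\tau^j\Big)\zeta_{k,0}=-\sum_j\xi_j\beta_j.$$

The coefficient on the left is nonzero. Each tuple $(\beta_j)$ therefore allows at most one matrix.

(c) Extend the 2-adic valuation to $\mathbb Q(\tau)$ and scale it so that $\mathrm{val}(\tau)=1$. Nonzero rationals then have valuations divisible by $L$.

Let $i^*$ be the first nonzero position of $\boldsymbol v$. Given a nonzero $\boldsymbol\xi\in\mathbb Q^L$, let $j^*$ be its first nonzero index, and let $k'\in\{k,k+1\}$ be the chunk containing $i^*+j^*$. For $j\ge j^*$ put $i_j=i^*+j-k'\ell\ge0$. If $i_j\ge\ell$, then $\zeta_{k',j}=0$. Otherwise its lowest term is $\pm\tau^{i_j}$, so $\mathrm{val}(\zeta_{k',j})=i_j$. The latter case includes $j=j^*$.

The sum $\sum_j\xi_j\zeta_{k',j}$ thus has a nonzero term, and its nonzero terms have distinct valuations modulo $L$. It cannot vanish, so $\mathbf R_{k'}(\boldsymbol v)\boldsymbol\xi\ne\mathbf 0$. The stacked integer matrix therefore has rank $L$ over $\mathbb Q$, and hence over $\mathbb R$. ∎

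## References

[1] P. Sarangi and P. Pal, "Measurement matrix design for sample-efficient binary compressed sensing," *IEEE Signal Process. Lett.*, vol. 29, 2022, doi: 10.1109/LSP.2022.3179230.

[2] P. Sarangi and P. Pal, "No relaxation: Guaranteed recovery of finite-valued signals from undersampled measurements," in *Proc. IEEE ICASSP*, 2021, pp. 5440–5444.

[3] P. Sarangi, R. Hattori, T. Komiyama, and P. Pal, "Super-resolution with binary priors: Theory and algorithms," 2023, arXiv:2301.01724.

[4] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hung. Acad. Sci.*, vol. 8, 1963.

[5] B. Lindström, "On a combinatory detection problem I," *Publ. Math. Inst. Hung. Acad. Sci.*, vol. 9, pp. 195–207, 1964.

[6] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, vol. 18, pp. 42–48, 1966.

[7] Y.-H. Li and I-H. Wang, "Non-adaptive combinatorial quantitative group testing with adversarially perturbed measurements," 2021, arXiv:2101.12653.

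[8] T. Li, N. Sangwan, X. Li, and A. Mazumdar, "The noisy quantitative group testing problem," 2026, arXiv:2601.11797.

[9] K. Alishahi, S. Dashmiz, P. Pad, F. Marvasti, M. H. Shafinia, and M. Mansouri, "The enigma of CDMA revisited," 2010, arXiv:1005.0677.

[10] A. S. Motahari, S. Oveis-Gharan, M.-A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, pp. 4799–4810, 2014.

[11] V. Guruswami, J. R. Lee, and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, pp. 47–68, 2010.

[12] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," in *Proc. APPROX/RANDOM*, 2010, pp. 632–641.

[13] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, pp. 253–263, 2008.

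[14] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, pp. 265–274, 2009.

[15] W. M. Schmidt, "Simultaneous approximation to algebraic numbers by rationals," *Acta Math.*, vol. 125, pp. 189–201, 1970.
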